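# Convexity and Local Minima of the Adaptive Elastic Net S-Objective for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized S-estimators such as adaptive PENSE are computed by expensive multi-start searches, because their objective is regarded as highly non-convex. We ask how much of this non-convexity remains when there are no leverage points. For symmetric log-concave data, none remains. Once $n\ge Cp$, the bisquare S-loss is strongly convex on the entire parameter space with high probability, even after a small constant fraction of the responses is replaced by arbitrary values. In higher dimensions there is a sharp transition at $p/n=1-\delta$, where $\delta$ is the breakdown parameter. Below it, a sufficiently penalized objective has exactly one stationary point, without moment conditions on the errors. Above it, uncontaminated Normal data produce exponentially many local minima.

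## 1 Introduction

This paper concerns estimation in the linear regression model
$$
Y=X^\top\beta^0+U,\qquad \beta^0\in\mathbb R^p, \tag{1}
$$
from $n$ independent observations. PENSE (Cohen Freue et al. 2019) and adaptive PENSE (Kepplinger 2021) add an elastic net penalty to the S-loss of Rousseeuw and Yohai (1984), the squared M-scale of the residuals. Their statistical guarantees refer to the global minimum, whereas their algorithms find local minima. Kepplinger (2021, Section 3.2) attributes many of the unwanted minima to contaminated observations and builds his search for starting points on this premise. Kepplinger and Wei (2024) show how such minima cause jumps in the regularization path and destabilize cross-validation.

We ask whether contamination is the *only* source of local minima. Can the S-loss be convex, although it is built from a bounded function?

The closest statistical results concern bounded M-losses with a fixed scale. Loh (2017) controls stationary points in a region of restricted strong convexity around $\beta^0$. Mei et al. (2018) prove uniqueness of the stationary point inside a ball of fixed radius when $n\gtrsim p\log p$, and give an $L_1$-penalized version. Zhang et al. (2019) extend this to contaminated responses. Montanari and Saeed (2026) study local minima of the fixed-scale Tukey loss with $n$ proportional to $p$. A fixed-scale loss is bounded and non-constant, so it is never convex. We are not aware of corresponding results for the S-loss.

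The first main contribution is that estimating the scale restores convexity on all of $\mathbb R^p$, with $n$ only proportional to $p$. The reason lies in Busemann's (1949) theorem on sections of convex bodies, in the functional form of Ball (1988). It is known that quantiles of $|\theta^\top Z|$ are norms in $\theta$ for symmetric log-concave $Z$ (Meyer and Reisner 1991; Bobkov 2010). Berck (2009) and Cordero-Erausquelin et al. (2015) prove related convexity results, and plain convexity of the population M-scale is a short step from this circle of ideas. Passing to a sample requires more, namely a positive, dimension-free lower bound on the curvature. We obtain it by perturbing Ball's inequality.

The second main contribution is the dimension at which local minima appear in clean data. Uniqueness of the stationary point extends to every ratio $p/n<1-\delta$, with no constraint on the parameter space and for arbitrarily heavy-tailed errors. It fails at every larger ratio.

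Section 2 describes the objective. Section 3 presents the theoretical results and Section 4 their consequences for computation. All proofs are in the appendix.

### 1.1 Notation

As in the theoretical part of Kepplinger (2021), we omit the intercept. The clean sample is $(y_i^\circ,x_i)$, $i=1,\dots,n$, with errors $u_i$ and design matrix $\mathbf X$. A response vector $y$ is *$\kappa$-contaminated* if it differs from $y^\circ$ in at most $\kappa n$ entries. These entries may depend on the whole sample.

Residuals are $r_i(\beta)=y_i-x_i^\top\beta$, and $P_n$ denotes the average over $i$. We write $Z=(Y,X)$, $\Sigma_Z=E[ZZ^\top]$ and $\Sigma=E[XX^\top]$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$.

## 2 The adaptive PENSE objective

Fix $\delta\in(0,1/2]$. The M-scale of a random variable $R$ is
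$$
\sigma_M(R)=\inf\{s>0: E\rho(R/s)\le\delta\}.
$$
Let $\hat\sigma(\beta)$ be the M-scale of the empirical distribution of the residuals. We study the objective
$$
L(\beta)+\Phi(\beta),\qquad L(\beta)=\hat\sigma^2(\beta),\qquad \Phi(\beta)=\sum_{j=1}^p\Big(a_j|\beta_j|+\tfrac12d_j\beta_j^2\Big), \tag{2}
$$
with $a_j,d_j\ge0$. A point is *stationary* if $-\nabla L(\beta)\in\partial\Phi(\beta)$.

PENSE has $a_j=\lambda\alpha$ and $d_j=\lambda(1-\alpha)$. Adaptive PENSE first computes the PENSE-Ridge estimate $\tilde\beta$, for which $\alpha=0$. Its second stage multiplies $a_j$ and $d_j$ by $|\tilde\beta_j|^{-\zeta}$. A predictor with $\tilde\beta_j=0$ is excluded, which we represent by $a_j=\infty$. Our positive results hold simultaneously over penalties, so the loadings and hyper-parameters may depend on the data.

The first of the following conditions is assumed throughout.

**[A1]** $\rho$ is even and twice continuously differentiable, with $\rho(0)=0$ and $\rho(t)=1$ for $|t|\ge1$. Its derivative $\psi$ is positive on $(0,1)$, and $\psi'(0)>0$.

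**[A2]** $\bar\rho=1-\rho$ is log-concave, and $\int_0^1\rho(t)\,dt>\delta$.

Tukey's bisquare has $\bar\rho(t)=(1-t^2)_+^3$ and $\int_0^1\rho=19/35$. It therefore satisfies both conditions for every $\delta\le1/2$.

## 3 Theory

### 3.1 Convexity of the S-loss

We begin with the following class of distributions.

**[A3]** $Z=(Y,X)$ has an even log-concave density.

This covers Normal, logistic or Laplace errors combined with any symmetric log-concave design. It does not require $U$ to be independent of $X$.

**Theorem 1.** *Under [A1]–[A3], the map $\theta\mapsto\sigma_M(\theta^\top Z)$ is a norm on $\mathbb R^{p+1}$. There are constants $0<c_0\le C_0$, depending only on $\rho$ and $\delta$, such that*
$$
c_0\Sigma_Z\preceq\nabla_\theta^2\,\sigma_M^2(\theta^\top Z)\preceq C_0\Sigma_Z\qquad\text{for all }\theta\ne0 .
$$

Homogeneity of the M-scale reduces the unbounded parameter space to a compact set of directions. The curvature bound therefore carries over to the sample globally.

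**Theorem 2.** *Under [A1]–[A3], there are $\kappa,c,C>0$, depending only on $\rho$ and $\delta$, such that the following holds if $p\le\kappa n$. With probability at least $1-Ce^{-c\sqrt n}$, for every $\kappa$-contaminated $y$, the S-loss is twice continuously differentiable and*
$$
\tfrac12c_0\Sigma\preceq\nabla^2L(\beta)\preceq2C_0\Sigma\qquad\text{for all }\beta\in\mathbb R^p .
$$
*In particular, (2) has exactly one stationary point for every penalty.*

The sample size needed does not depend on the signal strength or on the conditioning of $\Sigma$.

Some distributional condition is necessary. If $Z$ has i.i.d. symmetric stable coordinates of index $\nu<1$, then $\sigma_M(\theta^\top Z)$ is proportional to the non-convex $\|\theta\|_\nu$. Leverage points must also be excluded. In the curvature formula (3) below, the coefficient of $(x_1^\top v)^2$ is $2\psi'(r_1/\hat\sigma)/(nD)+O(n^{-2})$, which can be negative.

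### 3.2 Uniqueness below $p/n=1-\delta$

Penalization allows larger dimensions and heavy-tailed errors. We use two further conditions.

**[A4]** $U$ is independent of $X$. It has a bounded even density $f_0$ that is non-increasing in $|u|$ and strictly decreasing near $0$.

**[A5]** There is $\Lambda$ such that, for every unit vector $v$, the variable $v^\top X$ has a density bounded by $\Lambda$ and $E\exp\{(v^\top X)^2/\Lambda^2\}\le2$.

**Theorem 3.** *Assume [A1], [A4] and [A5], fix $\varepsilon,B>0$, and let $p\le(1-\delta-\varepsilon)n$. There are $\kappa,K,c,C>0$, depending only on $\rho,\delta,f_0,\Lambda,\varepsilon,B$, such that the following holds with probability at least $1-Ce^{-cn}$. For every $\kappa$-contaminated $y$, the loss $L$ is twice continuously differentiable, and (2) has exactly one stationary point in $\mathbb R^p$ in each of these cases:*

*(i) $d_j\ge K$ for all $j$.*

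*(ii) $a_j\ge K/\sqrt n$ for all but at most $\kappa n$ indices, $\beta^0$ has at most $\kappa n$ non-zero entries, and*
$$
\sum_{j:\,\beta^0_j\ne0}(a_j+d_j|\beta_j^0|)^2\le\kappa^2 . \tag{$*$}
$$

*(iii) $a_j\ge K/\sqrt n$ for all but at most $\kappa n$ indices, $\|\beta^0\|\le B$, and [A2] and [A3] hold.*

Cases (i) and (ii) include Cauchy errors. Condition $(*)$ limits the shrinkage applied to the relevant predictors. Case (iii) needs neither sparsity nor an upper bound on the penalty. It covers the entire PENSE path above $\lambda=K/(\alpha\sqrt n)$.

For larger $p$, uniqueness survives among sparse vectors.

**Corollary 1.** *Assume [A1], [A4] and [A5]. There are $\kappa,\kappa',c,C>0$ such that the following holds whenever $\beta^0$ has at most $k$ non-zero entries, $1\le k\le p$, and $k\log(ep/k)\le\kappa'n$. With probability at least $1-Ce^{-cn}$, for every $\kappa$-contaminated $y$ and every penalty satisfying $(*)$, at most one local minimizer of (2) has $k$ or fewer non-zero entries.*

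### 3.3 Local minima above $p/n=1-\delta$

The restriction on $p$ in Theorem 3 cannot be relaxed. Write $\operatorname{Ent}(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$.

**Theorem 4.** *Assume [A1]. Let $X\sim N(0,I_p)$ and $U\sim N(0,1)$ be independent, with $\|\beta^0\|\le B$, no contamination, and $p\ge(1-\delta+\varepsilon)n$. Let $N_n$ be the number of local minimizers of the PENSE objective with non-random $\lambda=\lambda_n>0$ and $\alpha\in[0,1]$.*

*(i) If $n\delta$ is an integer, then $N_n\ge\binom n{n\delta}$ almost surely.*

*(ii) If $\alpha=0$ and $\lambda=o(\sqrt n/\log n)$, then $N_n\ge e^{n\operatorname{Ent}(\delta)-o(n)}$ with probability tending to one.*

*(iii) For any $\alpha$, if $\lambda\to0$, then $N_n\ge e^{n\operatorname{Ent}(\delta)-o(n)}$ with probability at least $e^{-o(n)}$.*

Consider the first stage of adaptive PENSE with a fixed $\lambda\ge K$. As $p/n$ crosses $1-\delta$, the number of local minima jumps from one to exponentially many.

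For $\alpha>0$ and $K/(\alpha\sqrt n)\le\lambda\to0$, the same jump occurs whenever $n\delta$ is an integer. When it is not, we prove less: the probability of multiple minima changes at the threshold from at most $Ce^{-cn}$ to at least $e^{-o(n)}$.

## 4 Computing adaptive PENSE estimates

Under Theorem 2, both stages of adaptive PENSE are strongly convex problems, and their solutions are continuous in the penalty coefficients. Proximal gradient descent converges linearly from any starting point, at a rate determined by $C_0/c_0$ and the condition number of $\Sigma$. Any algorithm that returns a stationary point returns the estimator itself.

Under Theorem 3(iii), the condition on the second stage is mild. Step 1 of its proof shows that $\|\tilde\beta\|\le C$ for any stationary point of the first stage. Hence all but $\kappa n$ loadings exceed $cn^{\zeta/2}$, and it suffices that $\alpha\lambda n^{(1+\zeta)/2}$ exceeds a constant. This is weaker than the condition $\alpha\lambda n^{\zeta/2}\to\infty$ that Kepplinger (2021) imposes for the oracle property.

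Above the threshold, removing outliers does not remove the local minima. Corollary 1 shows, however, that at most one of them is sparse.

## 5 Conclusions

A bounded $\rho$ function does not by itself make the S-loss non-convex. For symmetric log-concave data with $n\ge Cp$, its curvature is everywhere within constant factors of that of least squares. With sufficient penalization the stationary point stays unique up to $p/n=1-\delta$. Beyond that ratio, dimension alone creates local minima.

Three limitations remain. The tolerated fraction $\kappa$ is not explicit and is not claimed to be close to $\delta$. An intercept is not covered, because a constant predictor violates [A3] and [A5]. We also do not know whether the probability in Theorem 4(iii) tends to one.

## Appendix A: Proofs

### A.1 Preliminary results on the M-scale

Let $\varphi(t)=t\psi(t)$. For a pair $(T,W)$ with $EW^2<\infty$, set $D=E\varphi(T)$ and $G=E[\psi(T)W]$. If $D>0$, define
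$$
H(T,W)=2\Big(\frac GD\Big)^2+\frac2D\,E\Big[\psi'(T)\Big(W-\frac GD\,T\Big)^2\Big]. \tag{3}
$$
This notation and the next two lemmas apply equally to empirical distributions.

**Lemma 1.** *Let $\sigma>0$ and $T=R/\sigma$, and suppose that $E\rho(T)=\delta$ and $D>0$. Then $\sigma=\sigma_M(R)$. The map $h\mapsto\sigma_M^2(R+hW)$ is twice continuously differentiable near $0$, with derivatives $2\sigma G/D$ and $H(T,W)$ at $0$. Smoothness also holds jointly for finitely many directions $W$.*

*Proof.* The function $E\rho((R+hW)/s)$ is $C^2$ in $(h,s)$ by dominated convergence. It is non-increasing in $s$, with $s$-derivative $-D/\sigma<0$ at $(0,\sigma)$. The implicit function theorem gives a $C^2$ solution $\sigma(h)$, which is the M-scale.

Put $T_h=(R+hW)/\sigma(h)$. At $h=0$,
$$
T'=(W-T\sigma')/\sigma,\qquad T''=-(2T'\sigma'+T\sigma'')/\sigma .
$$
Differentiating $E\rho(T_h)=\delta$ once gives $E[\psi(T)T']=0$, so $\sigma'=G/D$. Differentiating again gives $D\sigma\sigma''=E[\psi'(T)(W-T\sigma')^2]$. Finally, $(\sigma^2)''=2\sigma'^2+2\sigma\sigma''$. ∎

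Let $\mathcal G$ consist of the functions $t\mapsto g(at)$, where $a\in[1/2,2]$ and $g(t)$ is one of
$$
\rho(t),\quad\varphi(t),\quad\psi(t),\quad\psi'(t),\quad t\psi'(t),\quad t^2\psi'(t).
$$
This class is uniformly bounded, uniformly equicontinuous, and totally bounded in the supremum norm. Call two pairs *$\eta$-close* if their moments $E[g(T)W^l]$ differ by at most $\eta$ for all $g\in\mathcal G$ and $l\in\{0,1,2\}$.

**Lemma 2.** *Given $D_0,M,\eta'>0$, there is $\eta>0$ with the following property. Suppose $E\rho(T)=\delta$, $E\varphi(T)\ge D_0$ and $EW^2\le M$, and let $(R,\tilde W)$ be $\eta$-close to $(T,W)$. Then $R$ satisfies the hypotheses of Lemma 1 for some $\sigma$, and $|H(R/\sigma,\tilde W)-H(T,W)|\le\eta'$.*

*Proof.* The derivative of $a\mapsto E\rho(aT)$ is $E\varphi(aT)/a$. It is at least $D_0/4$ on an interval around $1$ that depends only on $D_0$ and $\rho$. Thus, for small $\eta$, we have $E\rho(a^*R)=\delta$ for some $a^*$ with $|a^*-1|\le8\eta/D_0$.

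Each of the five moments that determine (3) differs between $(a^*R,\tilde W)$ and $(T,W)$ by at most
$$
\eta+(1+M)\sup_t|g(a^*t)-g(t)|,
$$
where $g$ is the corresponding function. This tends to zero with $\eta$. The moments are bounded and $D\ge D_0$, so the claim follows with $\sigma=1/a^*$. ∎

Next let $(u_i,z_i)$ be i.i.d. copies of $(u,z)\in\mathbb R\times\mathbb R^{p'}$, where $u$ and $z$ may be dependent. Assume $E(v^\top z)^4\le M$ for all unit $v$. For a family $\mathcal L$ of subspaces, let $\mathcal E(\eta_1)$ be the event that
$$
|P_n(v^\top z_i)^2-E(v^\top z)^2|\le\eta_1\quad\text{for all unit vectors $v$ in members of }\mathcal L .
$$

**Lemma 3.** *Given $\eta$, $M$ and a tail bound for $u$, there are $\eta_1,\kappa>0$ such that the following holds if $\mathcal L$ has at most $e^{\kappa n}$ members, each of dimension at most $\kappa n$. On $\mathcal E(\eta_1)$, outside an event of probability $Ce^{-cn}$, the empirical law of $(t_i,v^\top z_i)$ is $\eta$-close to the law of $(\tau u+\theta^\top z,\,v^\top z)$, simultaneously for:*

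- *all $\tau\in[0,M]$;*
- *all $\theta,v$ in a common member of $\mathcal L$ with $\|\theta\|\le M$ and $\|v\|\le1$;*
- *all $t\in\mathbb R^n$ with $t_i=\tau u_i+\theta^\top z_i$ for all but at most $\kappa n$ indices.*

*Proof.* Write $w=v^\top z$, and let $\bar w$ be $w$ clipped to $[-Q,Q]$, where $Q\ge1$. Then
$$
|w^l-\bar w^l|\le w^2-\bar w^2,\qquad E(w^2-\bar w^2)\le M/Q^2 .
$$
Fix $Q$ large and $\eta_1\le1$ small. The functions $g(t)\bar w^l$ with $g\in\mathcal G\cup\{1\}$ are uniformly bounded and equicontinuous.

Take $\xi$-nets for $\tau,\theta,v$ in every subspace, and a finite net for $\mathcal G$. Moving $(\tau,\theta,v)$ to the nearest net point changes $(\tau u_i+\theta^\top z_i,\,w_i)$ by at most $3\sqrt\xi$, except for a fraction
$$
C\xi+P_n1\{|u_i|>\xi^{-1/2}\}
$$
of the indices. This follows from Chebyshev's inequality on $\mathcal E(\eta_1)$. For small $\xi$ this fraction is as small as we wish, with probability $1-e^{-cn}$. The same bound holds in the population.

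The nets contain at most $Ce^{\kappa n}(C/\xi)^{2\kappa n+1}$ points, so Hoeffding's inequality covers all of them once $\kappa$ is small. Changing $\kappa n$ of the $t_i$ moves a clipped average by at most $CQ^2\kappa$. Choosing first $\xi$ and then $\kappa$, all clipped averages are therefore within $2\eta_1$ of their population values.

The case $g=1$, $l=2$ together with $\mathcal E(\eta_1)$ gives $P_n(w_i^2-\bar w_i^2)\le M/Q^2+3\eta_1$. Removing the clipping leaves a total error of at most $C(\eta_1+M/Q^2)\le\eta$. ∎

We use two published bounds on $\mathcal E(\eta_1)$, each for $\kappa$ small enough given $\eta_1$.

**(E1)** If $z$ is isotropic and log-concave, $\mathcal L=\{\mathbb R^{p'}\}$ and $n\ge C(\eta_1)p'$, then $\mathcal E(\eta_1)$ has probability at least $1-e^{-c\sqrt{p'}}$ (Adamczak et al. 2010, Theorem 4.1). Appending independent Normal coordinates up to dimension $\lfloor\kappa n\rfloor$ improves this to $1-Ce^{-c\sqrt n}$.

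**(E2)** Under [A5], the event $\mathcal E(\eta_1)$ fails on one subspace of dimension at most $\kappa n$ with probability at most $2e^{-c(\eta_1)n}$ (Vershynin 2012, Theorem 5.39 and Remark 5.40). A union bound covers $e^{\kappa n}$ subspaces. The same result gives $\|\mathbf X\|\le C\sqrt n$ with probability $1-2e^{-cn}$ when $p\le n$.

### A.2 Convexity

We need Ball's (1988) theorem in the following form, which does not require evenness (Brazitikos et al. 2014, Theorem 2.5.5).

> If $F:\mathbb R^2\to[0,\infty)$ is log-concave, integrable and positive near the origin, then $\theta\mapsto\big(\int_0^\infty F(s\theta)\,ds\big)^{-1}$ is convex.

Applied directly, it gives the next lemma with a weak inequality. An extra log-concave weight makes the inequality strict.

**Lemma 4.** *Assume [A1] and [A2]. Let $(T,V)$ have an even log-concave density $f$, with $E\rho(T)=\delta$ and $E[\psi(T)V]=0$. Then $E[\psi'(T)V^2]>0$.*

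*Proof.* The density $f_T$ of $T$ is even and non-increasing on $[0,\infty)$. Integration by parts gives
$$
E\psi'(T)=2\int_{(0,1)}\psi\;d(-f_T). \tag{4}
$$
This vanishes only if $f_T$ is constant on $(-1,1)$. The constant would be at most $1/2$, giving $1-\delta=E\bar\rho(T)\le\int_0^1\bar\rho$, contrary to [A2]. Hence $E\psi'(T)>0$.

Write $E_+[\,\cdot\,]=E[\,\cdot\,1\{V>0\}]$. By symmetry and dominated convergence, we can fix $\xi>0$ so small that
$$
\Gamma:=E_+\Big[\psi'(T)\frac{V^2}{(V+\xi)^2}\Big]>0 .
$$
For $\eta>0$, let $k_\eta(v)=\exp\{-\eta(v+\xi)^{-2}\}$ for $v>-\xi$, and $k_\eta(v)=0$ otherwise. This function is log-concave. By Prékopa's theorem on marginals, so is
$$
F(t,v)=k_\eta(v)\int\bar\rho(x+t)f(x,v)\,dx .
$$
It is also integrable and positive near the origin. Set
$$
I(h)=\int_0^\infty F(hv,v)\,dv=E_+\big[k_\eta(V)\,\bar\rho(T+hV)\big].
$$
Ball's theorem along the line $\theta=(h,1)$ shows that $1/I$ is convex. Thus $I(0)I''(0)\le2I'(0)^2$, that is,
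$$
E_+[k_\eta(V)\psi'(T)V^2]\ \ge\ -\frac{2\,\big(E_+[k_\eta(V)\psi(T)V]\big)^2}{E_+[k_\eta(V)\bar\rho(T)]}. \tag{5}
$$
Uniformly on $v>0$, we have $k_\eta(v)=1-\eta(v+\xi)^{-2}+O(\eta^2)$. Symmetry gives $E_+[\psi(T)V]=0$ and $E_+\bar\rho(T)=(1-\delta)/2$. The right side of (5) is therefore $O(\eta^2)$, and
$$
\tfrac12E[\psi'(T)V^2]\ge\eta\Gamma-O(\eta^2).
$$
This is positive for small $\eta$. ∎

**Proof of Theorem 1.** Let $\mathcal K$ be the set of symmetric log-concave laws of pairs $(T,W)$, possibly degenerate, with $E\rho(T)=\delta$ and $EW^2=1$. We use the following standard facts (see Brazitikos et al. 2014, Chapter 2):

- Linear images and weak limits of log-concave laws are log-concave.
- A log-concave law not supported on a hyperplane has a log-concave density.
- A non-degenerate symmetric log-concave variable $T$ has $ET^4\le C(ET^2)^2$ and density at most $C(ET^2)^{-1/2}$.

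On $\mathcal K$ we have $P(|T|<1)\ge1-\delta$, so $ET^2\le M_0$ for a constant $M_0$. Hence $\mathcal K$ is weakly compact, and the moments in (3) are continuous on it. Also $D>0$, because $T$ has a density that is positive near zero.

Put $V=W-(G/D)T$, so that $E[\psi(T)V]=0$. If $V=0$ almost surely, then $G\ne0$ and $H>0$. Otherwise $V$ is not a multiple of $T$, since $E[\psi(T)T]=D>0$. Then $(T,V)$ has a density, and Lemma 4 gives $H>0$. By compactness, there are positive constants with
$$
D\ge D_0,\qquad c_0\le H\le C_0\qquad\text{on }\mathcal K. \tag{6}
$$

For $\theta\ne0$ and $v^\top\Sigma_Zv=1$, the law of $(\theta^\top Z/\sigma_M(\theta^\top Z),\,v^\top Z)$ lies in $\mathcal K$. Lemma 1 and (6) give the Hessian bounds. Thus $\sigma_M^2(\theta^\top Z)$ is convex on segments avoiding the origin, and by continuity on all segments. The map $\theta\mapsto\sigma_M(\theta^\top Z)$ is even, positive off the origin and positively homogeneous, and its unit sublevel set is convex. It is therefore a norm. ∎

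**Proof of Theorem 2.** Put $z=\Sigma_Z^{-1/2}Z$. Given $\beta$, let $s=\sigma_M(Y-X^\top\beta)$, and let $v^\top\Sigma v=1$. The pair $((Y-X^\top\beta)/s,\,X^\top v)$ has its law in $\mathcal K$. It equals $(\theta^\top z,\,\bar v^\top z)$ with $\|\theta\|^2\le M_0$ and $\|\bar v\|=1$.

Apply Lemma 3 with $\tau=0$, together with (E1). The empirical law of $(r_i(\beta)/s,\,x_i^\top v)$ is $\eta$-close to the law of this pair, simultaneously for all $\beta$, $v$ and contaminated $y$. Lemma 2 with $\eta'=c_0/2$, followed by Lemma 1 and (6), gives $c_0/2\le v^\top\nabla^2L(\beta)v\le2C_0$. ∎

### A.3 Uniqueness below the threshold

We may assume $\varepsilon<\delta$ and $\kappa\le\varepsilon/4$. Write
$$
b=\beta-\beta^0,\qquad \ell=(1+\|b\|^2)^{1/2},\qquad t_i=r_i(\beta)/\hat\sigma(\beta),\qquad D(\beta)=P_n\varphi(t_i).
$$
The next lemma is where the value $1-\delta$ enters. Its net argument is of the kind used for smallest singular values by Litvak et al. (2005).

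**Lemma 5.** *Under the assumptions of Theorem 3, with probability at least $1-Ce^{-cn}$, for all $\beta$ and all contaminated $y$,*
$$
c\ell\le\hat\sigma(\beta)\le C\ell,\qquad D(\beta)\ge c,\qquad\|\nabla L(\beta)\|\le C\hat\sigma(\beta),\qquad\|\nabla^2L(\beta)\|\le C .
$$
*The constants do not depend on $\kappa$.*

*Proof.* Work on the event that $\|\mathbf X\|\le C\sqrt n$ and that $|u_i|>M$ for at most $\varepsilon n/16$ indices, where $M$ is a large constant. We claim that, for a small constant $\xi$, every unit vector $(\tau,\theta)\in\mathbb R^{p+1}$ satisfies
$$
\#\{i:|\tau u_i+\theta^\top x_i|\le\xi\}\le(1-\delta-\varepsilon/2)n. \tag{7}
$$

Take a $\xi$-net of the sphere with at most $(3/\xi)^{p+1}$ points. Moving to the net changes all but $\varepsilon n/8$ of the values $\tau u_i+\theta^\top x_i$ by at most $C\xi$. If (7) fails, some net point therefore has at least $p+3\varepsilon n/8$ values of size at most $C\xi$. At a fixed point the values are independent, with density at most $\sqrt2\max(\|f_0\|_\infty,\Lambda)$. For small $\xi$, the failure probability is at most
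$$
(3/\xi)^{p+1}\,2^n\,(C\xi)^{p+3\varepsilon n/8}\le Ce^{-n}.
$$

Apply (7) to $(1,-b)/\ell$. After contamination, at least $(\delta+\varepsilon/4)n$ residuals exceed $\xi\ell$ in absolute value. Hence $\hat\sigma\ge\xi\ell$ and $P_n\rho(t_i)=\delta$. Conversely, $\rho(t)\le Ct^2$ gives
$$
P_n\rho(r_i/s)\le\kappa+\varepsilon/16+C\ell^2/s^2,
$$
so $\hat\sigma\le C\ell$. It follows that at least $(\delta+\varepsilon/4)n$ of the $|t_i|$ exceed $\xi/C$.

Define $t^*<1$ by $\rho(t^*)=\delta/(\delta+\varepsilon/8)$. By Markov's inequality, at most $(\delta+\varepsilon/8)n$ of the $|t_i|$ exceed $t^*$. So at least $\varepsilon n/8$ of them lie in $[\xi/C,\,t^*]$, where $\varphi$ is bounded below. This proves $D\ge c$. The bounds on the derivatives follow from Lemma 1 and $\|\mathbf X\|\le C\sqrt n$. ∎

**Proof of Theorem 3.** By Lemmas 1 and 5, $L$ is $C^2$ and coercive. A global minimizer therefore exists, and it is stationary. In case (i), the objective is strictly convex once $K$ exceeds the bound on $\|\nabla^2L\|$.

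For cases (ii) and (iii), we first confine the stationary points and then prove convexity between them, as Mei et al. (2018) do inside a ball.

*Step 1: stationary points are bounded.* By Lemma 1,
$$
b^\top\nabla L(\beta)=-\frac{2\hat\sigma}{D}\,P_n[\psi(t_i)x_i^\top b]. \tag{8}
$$
Fix a small $\eta_0$. For $M'$ large and $\kappa\le\eta_0/2$, with probability $1-e^{-cn}$, at most $\eta_0n$ indices are contaminated or have $|u_i|>M'$. Bound their contribution to (8) by Cauchy–Schwarz. For the other indices, $-x_i^\top b=\hat\sigma t_i-u_i$. Since $\|\mathbf Xb\|\le C\sqrt n\,\hat\sigma$, we get
$$
-P_n[\psi(t_i)x_i^\top b]\ge\hat\sigma\,(D-C\sqrt{\eta_0})-CM' .
$$
Choose $\eta_0$ with $C\sqrt{\eta_0}$ at most a quarter of the lower bound on $D$. Then $b^\top\nabla L\ge\hat\sigma^2$ whenever $\hat\sigma$ exceeds a constant.

Now let $\beta$ be stationary. In case (ii), $\partial\Phi(\beta^0)$ contains a vector of norm at most $\kappa$. Monotonicity of $\partial\Phi$ gives
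$$
b^\top\nabla L(\beta)\le\kappa\|b\|\le C\hat\sigma. \tag{9}
$$
In case (iii), $0\in\partial\Phi(0)$ gives $\beta^\top\nabla L(\beta)\le0$, so $b^\top\nabla L\le B\|\nabla L\|\le C\hat\sigma$. In both cases $\hat\sigma\le R_0$ and $\|b\|\le R_0$, where $R_0$ does not depend on $\kappa$ or $K$.

*Step 2: stationary points are sparse.* We use the counting argument familiar from the Lasso (Bickel et al. 2009). If $\beta_j\ne0$ and $a_j\ge K/\sqrt n$, then $|\partial_jL(\beta)|\ge K/\sqrt n$. There are at most $n(CR_0/K)^2$ such indices. We choose $K$ last, so that this number is at most $\kappa n$.

Any two stationary points, together with $\beta^0$ in case (ii), then lie in a coordinate subspace of dimension at most $5\kappa n$. There are at most $e^{n\operatorname{Ent}(5\kappa)}$ such subspaces. By (E2), Lemma 3 applies to this family with $z_i=x_i$ and any prescribed $\eta$, provided $\kappa$ is small.

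Distinct stationary points $\beta,\beta'$ would satisfy
$$
(\beta-\beta')^\top\big(\nabla L(\beta)-\nabla L(\beta')\big)\le0 .
$$
It therefore suffices to show that $v^\top\nabla^2L\,v>0$ on the segment joining them, where $v$ is its unit direction. Note that $c\le v^\top\Sigma v\le C$ by [A5].

*Step 3: case (iii).* On the segment we have $\|\beta\|\le R_0+B$ and
$$
s:=\sigma_M(Y-X^\top\beta)\ge(EU^2/M_0)^{1/2}.
$$
Apply Lemma 3 with $y_i^\circ$ in the role of $u_i$, with $\tau=1/s$ and $\theta=-\beta/s$. The tails of $Y$ are controlled by $f_0$, $\Lambda$ and $B$. As in the proof of Theorem 2, Lemma 2 and (6) give $v^\top\nabla^2L\,v>0$.

*Step 4: case (ii), curvature near $\beta^0$.* Let $T_0=U/\sigma_M(U)$. By independence and symmetry, the pair $(T_0,X^\top v)$ has $G=0$. Hence
$$
H(T_0,X^\top v)=\frac{2E\psi'(T_0)}{E\varphi(T_0)}\,v^\top\Sigma v\ge c,
$$
where $E\psi'(T_0)>0$ by (4) and [A4].

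If $\|b\|\le r_0$ and $r_0$ is small, the pair $((U-X^\top b)/\sigma_M(U),\,X^\top v)$ is as close as we wish to $(T_0,X^\top v)$. This follows from equicontinuity of $\mathcal G$ and bounded fourth moments. Lemmas 2 and 3 now give a constant $r_0>0$ such that $v^\top\nabla^2L(\beta)v>0$ whenever $\|b\|\le r_0$ and $b,v$ lie in a common subspace from Step 2.

*Step 5: case (ii), stationary points lie within $r_0$ of $\beta^0$.* For $\sigma\in[c,R_0]$ and $a>0$,
$$
E\psi\Big(\frac{U+a}\sigma\Big)=\int_0^\sigma\psi(t/\sigma)\,[f_0(t-a)-f_0(t+a)]\,dt\ge0 .
$$
The inequality is strict for $a\le\sigma$, as is seen by considering $t$ just below $a$. So $m_\sigma(a):=a\,E\psi((U+a)/\sigma)$ is even, non-negative, jointly continuous, and positive for $0<|a|\le\sigma$.

It also follows that $E\bar\rho((U+a)/\sigma)$ is non-increasing in $|a|$. Its value at $a=\sigma$ is less than $P(U<0)=1/2$. By compactness, this value is at most $1/2-2c_1$ for some $c_1>0$, uniformly in $\sigma$.

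Suppose $\beta$ is stationary with $\|b\|\ge r_0$, and put $\sigma=\hat\sigma(\beta)$. In the following expectations, $b$ and $\sigma$ are held fixed. For $\eta\le c_1$, Lemma 3 gives
$$
E\bar\rho\big((U-X^\top b)/\sigma\big)\ge1-\delta-\eta\ge1/2-c_1 ,
$$
so $P(|X^\top b|<\sigma)\ge c_1$. By [A5], $P(|X^\top b|\le c_1r_0/(4\Lambda))\le c_1/2$. Thus $Em_\sigma(X^\top b)\ge c_2>0$, where $c_2$ does not depend on $\eta$ or $\kappa$.

Lemma 3 and (8) now yield $b^\top\nabla L(\beta)\ge c\,(c_2-R_0\eta)$ for small $\eta$. This contradicts (9) once $\eta$ and $\kappa$ are small. Every stationary point therefore lies in the ball of Step 4, which completes the proof. ∎

**Proof of Corollary 1.** Apply Theorem 3(ii), with $\varepsilon=(1-\delta)/2$, to every set of at most $3k$ predictors that contains the support of $\beta^0$. For small $\kappa'$ we have $3k\le\kappa n$, so the lower bound on the $a_j$ is vacuous. There are at most $e^{C\kappa'n}$ such sets, which a union bound covers. Any two $k$-sparse local minimizers are stationary for one of these restricted problems, so they coincide. ∎

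### A.4 Local minima above the threshold

Put $m=\lfloor n\delta\rfloor$ and $\gamma=n\delta-m$. Throughout, $J$ is a set of $m$ observations and $I$ is its complement. Minimizers indexed by $I$ are chosen as measurable functions of the observations in $I$.

**Proof of Theorem 4(i).** Here $\gamma=0$, and $\mathbf X_I$ has full row rank almost surely. Let $\beta^I$ minimize $\Phi$ subject to $\mathbf X_I\beta=y_I$. Then $L(\beta^I)=0$. By independence, the residuals in $J$ are almost surely non-zero. They therefore exceed some $\mu>0$ in absolute value on a neighborhood of $\beta^I$.

Take $\beta$ in this neighborhood. If $r_I(\beta)=0$, then $\Phi(\beta)\ge\Phi(\beta^I)$. Otherwise $P_n\rho(r_i/\mu)>\delta$, so $L(\beta)\ge\mu^2$. Since $\Phi$ is continuous, $\beta^I$ is a local minimizer. Its non-zero residuals identify $J$, so these minimizers are distinct. ∎

For the remaining parts we may assume $0<\gamma<1$. Define $\sigma_I(\beta)$ by
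$$
\sum_{i\in I}\rho\big(r_i(\beta)/\sigma_I\big)=\gamma,
$$
with $\sigma_I=0$ if $r_I=0$. This function is continuous. Since $\gamma<1$ and $\rho(t)\ge ct^2$ on $[-1,1]$,
$$
\max_{i\in I}|r_i|\le\sigma_I,\qquad\|r_I\|\le C\sigma_I. \tag{10}
$$

Let $\beta^I$ minimize $\sigma_I^2+\Phi$, and put $s_I=\sigma_I(\beta^I)$. Call $J$ *stable* if $|r_i(\beta^I)|>s_I$ for all $i\in J$. In that case $\hat\sigma=\sigma_I$ near $\beta^I$, so $\beta^I$ is a local minimizer of (2). Moreover $J=\{i:|r_i|>\hat\sigma\}$ at this point. Hence $N_n$ is at least the number of stable sets.

We use the following bound. For $k\le p$, the smallest singular value of a $k\times p$ standard Normal matrix is at least $\sqrt p-\sqrt k-t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin 2012, Corollary 5.35).

**Proof of Theorem 4(ii).** Choose integers $q\to\infty$ with $\lambda\sqrt n=o(q)$ and $q=o(n/\log n)$. Fix a set $I_0$ of size $n-m-q$. We show that, with probability tending to one, it extends to a set $I$ whose complement is stable.

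There are $e^{o(n)}$ possible extensions. Thus, with probability tending to one, $\mathbf X_{I_0}$ and all $\mathbf X_I$ with $I\supset I_0$ have smallest singular value at least $c\sqrt p$. We may also assume $\|y\|\le C\sqrt n$ and $\max_i\|x_i\|\le C\sqrt p$.

Let $\bar\beta^I=\mathbf X_I^+y_I$ be the minimum-norm interpolant, so that $\|\bar\beta^I\|\le C$. The Ridge penalty places $\beta^I$ in the row space of $\mathbf X_I$. By (10), $\|\bar\beta^I-\beta^I\|\le Cs_I/\sqrt p$. Comparing objective values gives
$$
s_I^2\le\lambda\|\bar\beta^I\|\,\|\bar\beta^I-\beta^I\|,\qquad\text{so}\qquad s_I\le C\lambda/\sqrt n .
$$
The fitted values of $\beta^I$ and $\bar\beta^I$ differ by at most $Cs_I$ at every observation. Thus $J$ is stable if
$$
\min_{i\in J}|y_i-x_i^\top\bar\beta^I|>C\lambda/\sqrt n. \tag{11}
$$

Given the observations in $I_0$, the residuals $e_i=y_i-x_i^\top\bar\beta^{I_0}$, $i\notin I_0$, are i.i.d. centered Normal with variance in $[1,C]$. Let $A$ index the $q$ smallest $|e_i|$, put $\mu=\max_{i\in A}|e_i|$, and take $I=I_0\cup A$. With probability tending to one, $cq/n\le\mu\le Cq/n$.

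The vector $\Delta=\bar\beta^I-\bar\beta^{I_0}$ lies in the row space of $\mathbf X_I$ and satisfies $\mathbf X_I\Delta=(0,e_A)$. Therefore
$$
\|\Delta\|\le C\mu\sqrt{q/n}.
$$

Now condition on $A$ and on the observations in $I$, which determine $\mu$ and $\Delta$. The observations in $J$ are then independent. Each has its original law conditioned on $\{|e_i|>\mu\}$, an event of probability at least $1/2$. With conditional probability at least $1-4/n$,
$$
\max_{i\in J}|x_i^\top\Delta|\le2\sqrt{\log n}\,\|\Delta\|=o(\mu).
$$
The left side of (11) is then at least $\mu/2\ge cq/n$, so $J$ is stable.

The success probability is the same for every $I_0$. By Markov's inequality, at least half of all sets $I_0$ succeed, with probability tending to one. A given $J$ arises from at most $\binom{n-m}q$ of them. Hence
$$
N_n\ge\frac12\binom n{m+q}\Big/\binom{n-m}q=e^{n\operatorname{Ent}(\delta)-o(n)} .\qquad∎
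$$

**Proof of Theorem 4(iii).** Fix $I$. For large $n$, with probability at least $1/2$, we have $\|y_I\|\le C\sqrt n$ and the first $\min(p,2n)$ columns of $\mathbf X_I$ have smallest singular value at least $c\sqrt n$. Every $r\in\mathbb R^I$ can then be written as $\mathbf X_I\Delta$ with
$$
\|\Delta\|\le C\|r\|/\sqrt n,\qquad\|\Delta\|_1\le C\|r\| .
$$
Taking $r=y_I$ shows that $\Phi(\beta^I)\le C\lambda\sqrt n$, and hence $(1-\alpha)\|\beta^I\|\le Cn^{1/4}$. Taking $r=r_I(\beta^I)$ and using (10) gives
$$
s_I^2\le\Phi(\beta^I+\Delta)-\Phi(\beta^I)\le C\lambda s_I+C\lambda s_I^2/n .
$$
Thus $s_I\le C\lambda$.

Given the observations in $I$, the residuals in $J$ are independent Normal variables with variance at least one. So $J$ is stable with probability at least
$$
\pi_n=\tfrac12(1-C\lambda)^m=e^{-o(n)} .
$$
The proportion of stable sets lies in $[0,1]$ and has mean at least $\pi_n$. It is therefore at least $\pi_n/2$ with probability at least $\pi_n/2$. Since $\binom nm=e^{n\operatorname{Ent}(\delta)-o(n)}$, the claim follows. ∎
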